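# The Price of Controller Switching for Frequency Control with Variable Inertia: Worst-Case Small-Signal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online selection among Neural-PI controllers has been proposed for frequency control under variable inertia. These controllers share a Lyapunov function, so at fixed inertia no selection rule destabilizes the equilibrium. We ask what switching among them can cost nonetheless. We use lossless swing dynamics with linearized power flow, and take the worst case over all grids and all controller switching signals. Let $\Lambda$ be the spread of closed-loop damping in the pool, and let $T$ bound the ratio of inertia to damping.

At fixed inertia, the normalized kinetic energy at time $t$ after a load step is $O((1+t/T)^\beta)$, where $\beta=\big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\big)^2$. This exponent is attained if the proportional gains may couple buses. For bus-by-bus gains the worst-case exponent is at least $\beta/10$, so every $\Lambda>1$ permits unbounded amplification.

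If inertia jumps by factors of at most $\mu$, a dwell time $O_\Lambda\big(T\mu^{(1+\sqrt\Lambda)^2/(8\sqrt\Lambda)}\big)$ ensures stability, and this exponent has the right order. For $\mu\ge2$ and $\Lambda$ above an absolute constant, we construct grids with bus-by-bus gains that are unstable although inertia changes are $T\mu^{\Omega(\sqrt\Lambda)}$ apart. Each of their controllers, used alone, needs a dwell time of only $O(T\sqrt\mu)$.

## I. Introduction

Frequency control has to contain the excursion that follows a power imbalance and then restore the nominal frequency. When inverters displace synchronous machines, inertia changes during the day, and a controller tuned for one level may suit another poorly. Feng, Cui, Cortés and Shi [1] therefore train a pool of Neural-PI controllers and select among them online. They show exponential input-to-state stability (Exp-ISS) when inertia switches slowly enough. The selection rule drops out of their analysis because the pool has a common Lyapunov function.

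One could read this as saying that controller switching is free, and that only inertia switching needs care. A Lyapunov function, however, limits the stored energy and says little about where that energy sits. A fixed linear controller lets the energy of a slow mode drain gradually. A switched controller can move it into faster and faster modes and release it as a burst of frequency deviation. An inertia increase during the burst then multiplies it.

We quantify this effect for the small-signal model, in the worst case over grids and selection signals. Our contributions are as follows:

- We bound the growth of frequency excursions by a power of time. The exponent is exact for coupled gains. For the bus-by-bus gains of [1] it is correct within a factor of ten.
- We show that the required inertia dwell time is a power of the inertia ratio, with an exponent of order $\sqrt\Lambda$ when both $\Lambda$ and that ratio are large. The unstable examples are also unstable under nonlinear power flow.
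- We show that Neural-PI grids can approximate linear mechanical systems with diagonal mass and damping and a general positive semidefinite stiffness matrix. The averaging integrator supplies the couplings that transmission lines lack.

### A. Related Work

*1) Frequency control with a fixed controller.* Exponential convergence of distributed averaging integral control is proved in [2], and the Neural-PI structure comes from [3]. Network-independent stability conditions for time-invariant devices are developed in [4].

*2) Frequency control under switching.* The closest work is [1], whose dwell time comes from the general theorem of [5] and depends on the grid and the pool. Reference [6] designs one controller for all inertia modes, and [7] treats switching equilibria under an average dwell time. Kasis, Timotheou and Polycarpou [8] give a network-independent limit on the growth rate of Lipschitz inertia and show that inertia variation can destabilize. They leave joint variation of inertia and damping for future work. We know of no earlier bounds, in either direction, that isolate the role of the gain spread.

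*3) Techniques.* Our Lyapunov function adapts the Moreau envelope [9] and is tied to a terminal time, as in the gradient-norm analysis of [10]. Self-similar counterexamples for equations with measurable coefficients go back to Meyers [11]; see [12] for parabolic equations. The Gaussian argument that makes the gains diagonal is the one behind the matrix cube theorem [13]. Our three-phase energy transfer is a mechanical form of the resonant switched-capacitor gyrator [14]. Gaining energy by raising a mass at peak speed is classical parametric pumping.

*Notation.* The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$ are absolute, while those in $O_\Lambda(\cdot)$ depend only on $\Lambda$. Throughout,
$$\epsilon=\Lambda^{-1/2},\qquad \beta=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2,\qquad \alpha=1-\beta,\qquad b_0=\frac{(1+\epsilon)^2}{2}=\frac{2\epsilon}{\alpha}.$$

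## II. Model

### A. Power System Model

Take a connected lossless network with $n$ buses and incidence matrix $E$. The closed loop of [1] is
$$\begin{aligned}
\dot\delta&=(I-\tfrac1n\mathbf 1\mathbf 1^\top)\omega,\\
M_{q(t)}\dot\omega&=p-D\omega-\pi_{\sigma(t)}(\omega)+ks-EB\sin(E^\top\delta)+d,\\
\dot s&=-C^{-1}\omega-EE^\top Cks .
\end{aligned}\tag{1}$$
Here $\delta\perp\mathbf 1$ holds the angles, $\omega$ the frequency deviations and $s$ the integral states. The vectors $p$ and $d$ are the nominal injections and the disturbance. The matrices of inertia $M_q$, damping $D$, susceptance $B$ and cost $C$ are positive diagonal, and $k>0$. The inertia signal $q$ and the controller signal $\sigma$ are piecewise constant and take finitely many values.

We assume an equilibrium whose line angles lie in $(-\pi/2,\pi/2)$. It does not depend on $q$ or $\sigma$ [1, Thm. 1].

### B. Control System Architecture

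The controllers share the integral term and differ in their locally Lipschitz proportional terms $\pi_j$.

**Definition 1 (Gain spread).** The system is of *class* $(T,\Lambda)$ if there is a matrix $A\succ0$ such that, for all $q$, $j$ and $\omega$,
$$M_q\preceq TA,\qquad D\omega+\pi_j(\omega)=G_j(\omega)\omega,\qquad A\preceq G_j(\omega)\preceq\Lambda A,$$
with $G_j$ symmetric and measurable. The pool is *local* if each $\pi_j$ acts bus by bus and $A$ is diagonal.

Every pool of stacked ReLU controllers from [1] is local and belongs to some class. One can take $A_i$ to be $D_i$ plus the least slope used at bus $i$. A single linear controller has $\Lambda=1$.

Linearizing the power flow, and measuring $\delta$ and $s$ from equilibrium, gives the *small-signal model*. It keeps the first and third lines of (1) and replaces the second by
$$M_{q(t)}\dot\omega=-H\delta+ks-G(t)\omega+d. \tag{2}$$
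Here $H$ is a connected weighted Laplacian and $G(t)=G_{\sigma(t)}(\omega(t))$. The controllers are not linearized.

## III. Problem Formulation

We measure the cost of switching in two ways.

**Definition 2 (Excursion gain).** Keep the inertia $M$ fixed and apply a constant $d\ne0$ to (2), starting from equilibrium. Set
$$\mathcal R(t)=\sup\frac{\omega(t')^\top M\omega(t')}{T\,d^\top A^{-1}d}.$$
The supremum is over $t'\le t$, all systems of class $(T,\Lambda)$, all $\sigma$ and all $d$. Restricting it to local pools defines $\mathcal R_{\rm loc}(t)$.

With this normalization, one bus with linear droop, no integrator and $M=TA$ settles at the value $1$.

**Definition 3 (Critical dwell time).** An inertia signal is $(\tau,\mu)$-*admissible* if its switches are at least $\tau$ apart and each satisfies $M^+\preceq\mu M^-$. Let $\tau^\star_{\rm loc}$ be the infimum of those $\tau$ for which (2) is Exp-ISS for every local system of class $(T,\Lambda)$, uniformly over $\sigma$ and admissible $q$.

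As in [1], Exp-ISS means that the state is bounded by an exponentially decaying multiple of its initial norm plus a multiple of $\sup_t|d(t)|$.

## IV. Frequency Excursions Under Controller Switching

### A. Upper Bound

**Theorem 1 (Excursion bound).** For the small-signal model, every $\Lambda\ge1$ and every $t\ge0$,
$$\mathcal R_{\rm loc}(t)\le\mathcal R(t)\le\frac{20}{\sqrt\Lambda}\Big(1+\frac{\sqrt\Lambda\,t}{5T}\Big)^{\beta}.$$

In particular, a fixed linear controller has excursion gain at most $20$ on every grid and at all times. The proof, in Appendix A, treats communication links as massless particles. It then tracks only the part of the energy that can be released in the remaining time.

### B. Lower Bounds

**Theorem 2 (Sharpness).** For each $\Lambda>1$ there is $\kappa_\Lambda>0$ such that, for all sufficiently large $t/T$:

(i) $\mathcal R(t)\ge\kappa_\Lambda(t/T)^\beta$;

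(ii) $\mathcal R_{\rm loc}(t)\ge\kappa_\Lambda(t/T)^{\beta/10}$;

(iii) $\mathcal R_{\rm loc}(t)\ge\kappa_\Lambda(t/T)^{1-\kappa_1/\sqrt\Lambda}$, provided $\Lambda\ge\Lambda_0$.

The constants $\kappa_1$ and $\Lambda_0$ are absolute. The examples use finite pools of linear, strictly monotone controllers, and the grid and pool depend on $t$.

Thus $\mathcal R(t)$ has exact order $(t/T)^\beta$. Since $1-\beta\ge1/\sqrt\Lambda$, parts (ii) and (iii) determine, up to absolute factors, how far the local exponent lies from both $0$ and $1$. The proofs are in Appendices C and E.

## V. Stability Limits for the Switching System

We now let the inertia switch as well.

**Theorem 3 (Dwell time under controller switching).**

(i) Let $\Lambda,\mu\ge1$ and
$$\tau>160\,T\,\big(13\sqrt{\Lambda\mu}\big)^{1/\alpha}.$$
Then the small-signal model of every system of class $(T,\Lambda)$ is Exp-ISS, uniformly over $\sigma$ and $(\tau,\mu)$-admissible $q$.

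(ii) There are absolute constants $\kappa_2>0$ and $\Lambda_0$ with the following property. For all $T>0$, $\mu\ge2$ and $\Lambda\ge\Lambda_0$, some system of class $(T,\Lambda)$, with two inertia modes and a local linear pool, has an unstable equilibrium in both (1) and (2). The signals $\sigma$ and $q$ are periodic, and $q$ is $(T\mu^{\kappa_2\sqrt\Lambda},\mu)$-admissible.

Consequently, for $\Lambda\ge\Lambda_0$,
$$\kappa_2\sqrt\Lambda\le\liminf_{\mu\to\infty}\frac{\ln(\tau^\star_{\rm loc}/T)}{\ln\mu}\le\limsup_{\mu\to\infty}\frac{\ln(\tau^\star_{\rm loc}/T)}{\ln\mu}\le\frac{(1+\sqrt\Lambda)^2}{8\sqrt\Lambda}.$$

Part (i) is proved in Appendix D and part (ii) in Appendix E. The example is a ladder of energy stores, each twice as slow as the one before. Controller switching moves energy between adjacent stores and loses a fraction $O(1/\sqrt\Lambda)$ each time. An inertia increase at the fast end multiplies the energy by about $\mu$. This pays for a round trip over order $\sqrt\Lambda\ln\mu$ stores, and the slowest of them holds the energy until the next inertia switch is allowed.

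**Remark 1 (Comparison with [1]).** Theorem 3 is consistent with [1, Thm. 3], whose threshold depends on the grid and pool. A minimum dwell time is also an average dwell time, so part (ii) bounds that threshold from below on our examples. Even for $\mu=2$, it must be exponential in $\sqrt\Lambda$.

**Remark 2 (Avoiding the cost).** Each controller in part (ii), used alone, is of class $(T,1)$ and is stable for $\tau>2080\,T\sqrt\mu$. Moreover, the proof of part (i) needs the value of $\Lambda$ only in a window on each side of an inertia switch. For a linear pool it therefore suffices to suspend selection on disjoint windows of a fixed length above $1040\,T\sqrt\mu$, one before and one after each inertia switch. This requires advance notice of the switch times.

## VI. Numerical Values

Table I evaluates the two upper exponents. The cost of switching is mild for narrow pools, since $\beta\sim(\Lambda-1)^2/16$ as $\Lambda\to1$.

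**Table I. Exponents as functions of the gain spread.**

| $\Lambda$ | 1 | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|---|
| Excursion exponent $\beta$ | 0 | 0.029 | 0.111 | 0.250 | 0.444 | 0.669 |
| Sufficient dwell exponent $1/(2\alpha)$ | 0.500 | 0.515 | 0.563 | 0.667 | 0.900 | 1.513 |

## VII. Conclusions

A common Lyapunov function does not make controller switching free. In the small-signal worst case, any gain spread allows unbounded frequency amplification, and a large spread forces an inertia dwell time exponential in its square root.

The examples use large, stiff networks and carefully timed switching. We do not claim that the bandit rule of [1] generates such signals. They limit guarantees that, like the one in [1], hold for any selection rule. The exact excursion exponent for local pools and the exact dwell-time exponent remain open, and our upper bounds do not cover saturation or large angle deviations.

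## Appendices

### A. Proof of Theorem 1

For constant $M$ and $d$, put
$$X=[\,C^{-1}\ \ E\,],\qquad v=(\omega,E^\top Cks),\qquad f=(H\delta-d,0)-kX^\top Cs.$$
Then $\dot s=-Xv$, and (2) becomes
$$\operatorname{diag}(M,0)\dot v=-f-\operatorname{diag}(G,I)v,\qquad \dot f=\big(\operatorname{diag}(H,0)+kX^\top CX\big)v.$$
Scale $v$ by $\operatorname{diag}(A,I)^{1/2}$ and $f$ by its inverse, and measure time in units of $T$. After renaming the matrices, we have
$$M\dot v=-f-g,\qquad \dot f=Lv,\qquad g=G(t)v, \tag{3}$$
with $L\succeq0$, $0\preceq M\preceq I$ and $I\preceq G\preceq\Lambda I$. Write $K=\frac12v^\top Mv$ and $P=v^\top g$. Theorem 1 is part (a) of the next lemma.

**Lemma 1 (Terminal kinetic energy).** Solutions of (3) satisfy:

(a) $2K(t_1)\le20\epsilon\,(1+t_1/(5\epsilon))^\beta|f(0)|^2$ if $v(0)=0$;

(b) $K(t_1)\le13\epsilon^{-1}(80/t_1)^\alpha\int_0^{t_1}P\,dt$ if $t_1\ge20$.

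*Proof.* The bounds on $G$ give $(g-v)^\top(g-\Lambda v)\le0$. Together with $M\preceq I\preceq G$, this yields
$$|v+\epsilon g|^2\le(1+\epsilon)^2P,\qquad |Mv|^2\le v^\top Mv\le P. \tag{4}$$

*Lyapunov function.* For a smooth $\rho(t)>0$, set $u=\epsilon/\rho$, $b=-\dot\rho$ and
$$F=K+\max_z\Big\{z^\top(f+uMv)-\tfrac12z^\top(L+\rho^{-1}I)z\Big\}.$$
Write the maximizer as $z=\rho h$. Then
$$Lz=f+uMv-h,\qquad z^\top f=2F-v^\top Mv-\epsilon h^\top Mv,\qquad F\ge K+\tfrac\rho2|h|^2 .$$
Differentiating with $z$ held at the maximizer gives
$$\dot F=-P-f^\top v+z^\top Lv+ub\,h^\top Mv-uz^\top(f+g)-\tfrac b2|h|^2 .$$
Substituting for $Lz$ and $z^\top f$, we obtain
$$\dot F+2uF=-P+2u\,v^\top Mv-h^\top\big(v+\epsilon g-(\epsilon+b)uMv\big)-\tfrac b2|h|^2. \tag{5}$$

*Decreasing $\rho$.* Define $\rho$ on $[0,t_1]$ by $\rho(t_1)=10\epsilon$ and $b=b_0(1+10u)$. Then $u\le1/10$, $\frac12\le b\le4$ and $\epsilon+b\le\frac52(1+\epsilon)$. Maximize the right side of (5) over $h$ and use (4). The result is at most
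$$P\Big[-1+2u+\frac{(1+5u/2)^2}{1+10u}\Big]=P\,\frac{u(105u/4-3)}{1+10u}\le0 .$$
Since $\frac{d}{dt}\ln(\rho+10\epsilon)^\alpha=-\alpha b_0/\rho=-2u$, it follows that
$$K(t_1)\le F(t)\Big(\frac{20\epsilon}{\rho(t)+10\epsilon}\Big)^\alpha,\qquad 0\le t\le t_1. \tag{6}$$
If $v(0)=0$, then $2F(0)\le\rho(0)|f(0)|^2$. Also $\rho(0)\le10\epsilon+4t_1$. This proves (a).

*Increasing $\rho$.* Now take $\rho=\epsilon t/2$. By (4), (5) and Young's inequality,
$$\dot F+\frac4tF\le\frac4tP+\frac{(2+1/t)^2}{\epsilon}P+\frac\epsilon2|h|^2 .$$
The last term is at most $2F/t$. Hence $\frac d{dt}(t^2F)\le\big(4t+(2t+1)^2/\epsilon\big)P$. As $t\downarrow0$, $tF$ stays bounded, so $t^2F\to0$. Therefore
$$F(t_0)\le13\epsilon^{-1}\int_0^{t_0}P\,dt\qquad\text{for }t_0\ge1.$$

If $t_1\ge20$, the two choices of $\rho$ agree at some $t_0\in[t_1/2,t_1]$, where $\rho(t_0)\ge\epsilon t_1/4$. The two functions $F$ agree there too. Applying (6) at $t_0$ proves (b). ∎

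### B. Realization of Mechanical Systems

**Lemma 2 (Stiff limit).** On a finite-dimensional inner product space, let $\langle\zeta,\mathcal B\zeta\rangle\le0$ for all $\zeta$. Let $\Pi$ be the orthogonal projection onto $\ker\mathcal B$, and let $\mathcal A_R\to\mathcal A$ as $R\to\infty$. Then, for $\zeta\in\ker\mathcal B$ and uniformly on bounded intervals of $t\ge0$,
$$e^{t(\mathcal A_R+R\mathcal B)}\zeta\to\bar\zeta(t):=e^{t\Pi\mathcal A\Pi}\zeta.$$

*Proof.* Dissipativity gives $\ker\mathcal B=\ker\mathcal B^*$, so $\mathcal BY=-(I-\Pi)\mathcal A$ has a solution $Y$. The function $\bar\zeta+R^{-1}Y\bar\zeta$ solves the differential equation up to a residual that tends to zero. On bounded intervals the semigroups are bounded uniformly in $R$, which gives the claim. ∎

By composition and variation of constants, the lemma extends to piecewise constant coefficients with a common kernel, and to inputs in that kernel.

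Consider now the mechanical system
$$\dot\xi=N\omega,\qquad M(t)\dot\omega=-N^\top\xi-G(t)\omega+d. \tag{7}$$
Here $N$ is any matrix with no zero column. The matrices $M$ and $G$ are positive diagonal, piecewise constant and finitely valued. They satisfy $M\preceq TA$ and $A\preceq G\preceq\Lambda A$ for a diagonal $A$.

**Lemma 3 (Realization).** There are grids with local, linear, strictly monotone pools that have the same $T$, $\Lambda$, inertia ratios and switching times as (7), and that satisfy the following.

(a) For constant $M$, their step responses reproduce the ratio in Definition 2, at any given time, to any given accuracy.

(b) If (7) is periodic and has a Floquet multiplier of modulus greater than one, so does (2).

*Proof.* Delete the zero rows of $N$. For each entry $N_{ri}\ne0$ and each sign $\varsigma=\pm1$, create a bus $(r,i,\varsigma)$. Assign it to the *cluster* $(i,\varsigma)$ and the *area* $(r,\varsigma\operatorname{sgn}N_{ri})$. The buses of cluster $(i,\varsigma)$ share $M_i$, $G_i$, $A_i$ and $\varsigma d_i$ equally. Let $\ell_r=\sum_i|N_{ri}|$, and let $W$ be diagonal with entry $|N_{ri}|\ell_r$ at bus $(r,i,\varsigma)$.

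For an integer $R$, take $R^2$ copies of these buses. Set
$$p=0,\qquad D=A/2,\qquad \pi_\sigma(\omega)=(G-D)\omega,\qquad k=R^{-1/2},\qquad C=kW^{-1}.$$
Join two buses if they lie in the same copy or have the same area label. The graph is connected. Give susceptance $R^2$ to the edges inside one cluster of one copy. For the moment, give susceptance zero to all other edges.

States that agree across copies form an invariant subspace. On it, $EE^\top$ acts as $R^2L_a+L_0$, where $L_a$ is the Laplacian of the complete graphs on the areas and $L_0$ does not depend on $R$. Let $E_c$ be the incidence matrix of the cluster edges. The variables $\phi=RE_c^\top\delta\in\operatorname{range}E_c^\top$ and $y=Cs$ satisfy
$$\begin{aligned}
\dot\phi&=RE_c^\top\omega,\\
M\dot\omega&=-RE_c\phi+Wy-G\omega+d,\\
W\dot y&=-W\omega-(RL_a+R^{-1}L_0)y .
\end{aligned}$$
The terms of order $R$ are dissipative for $|\phi|^2+\omega^\top M\omega+y^\top Wy$. In every inertia mode, their kernel consists of the states with $\phi=0$, $\omega$ constant on clusters and $y$ constant on areas.

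By Lemma 2, the limit dynamics are obtained by summing the second equation over each cluster and the third over each area. The entries of $W$ in area $(r,\varsigma)$ sum to $\ell_r^2$. Give cluster $(i,\varsigma)$ the frequency $\varsigma\omega_i$, and give area $(r,\varsigma)$ the value $y=-\varsigma\xi_r/\ell_r$. The summed equations are then exactly (7).

In this embedding, the numerator and denominator in Definition 2 are both multiplied by $2R^2$. This gives (a).

For (b), the period maps are bounded in $R$. Any limit point has an invariant subspace on which it equals the period map of (7). By continuity of the spectral radius, some finite $R$ gives a multiplier of modulus greater than one. It is also a multiplier of the full grid, because we have only passed to a quotient of an invariant subspace.

Finally, both conclusions persist when the zero susceptances are made small and positive. ∎

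### C. Proof of Theorem 2(i) and (ii)

*Part (i).* Normalize $T=1$ and $A=M=I$, and fix a horizon $t_1$. We first build a solution of (3) in $L^2(\nu)$, where $L$ is multiplication by $\lambda>0$ and
$$d\nu=\Gamma(\beta)^{-1}\lambda^{\beta-1}e^{-w_0\lambda}\,d\lambda,\qquad w_0\ge1 .$$
With $r=t_1-t$ and $\psi(y)=(1+b_0y)e^{-\epsilon y}$, set
$$f=\psi(\lambda r),\qquad v=-\psi'(\lambda r),\qquad g=-\psi(\lambda r)-\lambda\psi''(\lambda r).$$
Then $\dot f=Lv$ and $\dot v=-f-g$. To produce admissible gains, we show that $Q=\langle v-g,v-\epsilon^2g\rangle$ is negative.

Put $Y=2\epsilon\lambda r$. Direct expansion gives
$$(\psi'-\psi)(\psi'-\epsilon^2\psi)=\frac{b_0^2}{\alpha}\,(Y^2-2\beta Y-\alpha\beta)e^{-Y}.$$
Let $w=w_0+2\epsilon r$ and $\theta=2\epsilon r/w$. For $j=0,1,2$, the integrals $\int Y^je^{-Y}d\nu$ equal $w^{-\beta}$ times $1$, $\beta\theta$ and $\beta(\beta+1)\theta^2$. The displayed expression therefore integrates to
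$$-\frac{b_0^2\beta}{\alpha}\,w^{-\beta}(1-\theta)\big((1+\beta)\theta+\alpha\big)\le-b_0^2\beta\,w_0\,w^{-\beta-1}.$$
Each remaining term of $Q$ is $\lambda$ or $\lambda^2$ times a polynomial in $Y$ times $e^{-Y}$. These terms integrate to $O_\Lambda(w^{-\beta-1})$, uniformly in $w_0\ge1$. A large $w_0$, depending only on $\Lambda$, thus makes $Q<0$ on $[0,t_1]$. The same integrals give
$$|v(t_1)|^2\ge\tfrac14w_0^{-\beta},\qquad |v(0)|^2+|f(0)|^2=O_\Lambda(t_1^{-\beta}). \tag{8}$$

The integrands are jointly continuous and bounded by $O_\Lambda(1+\lambda^2)$. Truncation and Riemann sums therefore replace $\nu$ by a measure with finitely many atoms $\lambda_j>0$. This preserves $Q<0$ on $[0,t_1]$ and preserves (8) up to a factor of two. We use orthonormal coordinates from now on.

Let $\bar g=(\Lambda+1)/2$ and $\chi=(\Lambda-1)/(\Lambda+1)$. The condition $Q<0$ says that $|g-\bar gv|<\bar g\chi|v|$. Hence $g=\bar g(I+\chi S)v$, where $S$ is a scaled reflection of a plane containing $v$ and $g$:
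$$S=\varrho\,(u_1u_2^\top+u_2u_1^\top),\qquad 0\le\varrho\le1,\quad u_1,u_2\text{ orthonormal}. \tag{9}$$

Freeze $S$ on each cell of a fine partition of $[0,t_1]$. This gives a finite pool with $I\preceq G\preceq\Lambda I$. By continuity of $v$ and $g$, the residual $g-Gv$ can be made uniformly small.

Now apply the step $d=-f(0)$ from rest. By the energy inequality, the resulting velocity differs from $v$ by at most $|v(0)|+\int|g-Gv|\,dt$. By (8), the ratio in Definition 2 is at least $\kappa_\Lambda t_1^\beta$ for large $t_1$.

To obtain a grid, use two buses $(j,\pm)$ for each atom, joined with susceptance $\lambda_j/2$. Use the gains $G\oplus G$, the step $(d,-d)$, $D=I/2$ and $p=0$. With $k=0$ and no other lines, the antisymmetric motion is the one just constructed. A small $k>0$ and weak connecting lines change it arbitrarily little on $[0,t_1]$. ∎

*Part (ii).* Run the construction with the spread $\Lambda'$ for which $\chi'=2\chi/\pi$. It produces finitely many gains $\bar g'(I+\chi'S_j)$, with $S_j$ as in (9). A standard Gaussian vector $z$ satisfies
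$$\mathbb E\,zz^\top=I,\qquad \mathbb E\big[\operatorname{sgn}(u_1^\top z)\operatorname{sgn}(u_2^\top z)\,zz^\top\big]=\tfrac2\pi(u_1u_2^\top+u_2u_1^\top).$$
The mean of an integrable finite-dimensional random vector is a finite convex combination of its values. So one finitely supported distribution reproduces these identities for all $j$.

Let the rows of $Z$ be its atoms, multiplied by the square roots of their weights. Then $Z^\top Z=I$ and $Z^\top\Sigma_jZ=\frac2\pi S_j$, where each $\Sigma_j$ is diagonal with entries in $[-1,1]$.

Consider (7) with unit masses, input $Zd$, and
$$G_j=\bar g'(I+\chi\Sigma_j),\qquad N=\begin{bmatrix}L^{1/2}Z^\top\\ R(I-ZZ^\top)\end{bmatrix}.$$
These gains are diagonal and lie between $A=\bar g'(1-\chi)I$ and $\Lambda A$. The matrix $N$ is injective.

As $R\to\infty$, Lemma 2 confines $\omega$ to the range of $Z$. There the gains become $Z^\top G_jZ=\bar g'(I+\chi'S_j)$, and we recover the response of part (i). Lemma 3 transfers it to a grid with a local pool. The changes in $A$ and $T$ affect only $\kappa_\Lambda$.

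Finally, $\beta=\chi^2/(1+\sqrt{1-\chi^2})^2$. The exponent for $\Lambda'$ is therefore at least $\chi'^2/4\ge\beta/\pi^2>\beta/10$. ∎

### D. Proof of Theorem 3(i)

It suffices to prove uniform exponential stability of (2), with $d=0$, for every measurable $G(t)$ between $A$ and $\Lambda A$. Variation of constants then gives Exp-ISS.

Use the coordinates $\zeta=(H^{1/2}\delta,M^{1/2}\omega,(kC)^{1/2}s)$, and let $\Pi$ project onto the middle block. Between inertia switches, $\frac d{dt}|\zeta|^2=-2P$. Let $\Phi$ be a transition matrix over a window of length $\tau/2$ with constant inertia. Lemma 1(b) gives
$$|\Pi\Phi\zeta|^2\le\eta^2\big(|\zeta|^2-|\Phi\zeta|^2\big),\qquad \eta^2=13\sqrt\Lambda\,(160T/\tau)^\alpha. \tag{10}$$
Transposing the generator is the same as conjugating it by $I-2\Pi$. So $\Phi^\top$ is that conjugate of the transition matrix for the time-reversed gains, and (10) also holds for $\Phi^\top$.

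Next, $\|\Phi\|\le\varrho<1$ uniformly in $G(\cdot)$. To see this, note that $P\equiv0$ forces $\omega=0$, $Cs\in\operatorname{span}\mathbf 1$ and $H\delta=ks$, and hence $\zeta=0$. The flow for $G\equiv A$ therefore has norm $\varrho_0<1$. Treating $(A-G)\omega$ as an input to that flow gives
$$|\Phi\zeta|\le\varrho_0|\zeta|+\kappa\sqrt{|\zeta|^2-|\Phi\zeta|^2},$$
with $\kappa$ independent of $G(\cdot)$. The claim follows.

An inertia switch acts as $\zeta\mapsto(I+\Pi Y\Pi)\zeta$ with $\|Y\|\le\sqrt\mu$. By hypothesis, $\vartheta:=\sqrt\mu\,\eta^2<1$. Let $\Phi_1$ and $\Phi_2$ correspond to the windows just before and just after the switch. For unit vectors $\zeta$ and $z$, put $x=|\Phi_1\zeta|$ and $y=|\Phi_2^\top z|$. By (10) and Cauchy–Schwarz,
$$\begin{aligned}
z^\top\Phi_2(I+\Pi Y\Pi)\Phi_1\zeta&\le xy+\vartheta\sqrt{1-x^2}\sqrt{1-y^2}\\
&\le\sqrt{\vartheta^2+(1-\vartheta^2)\varrho^2}<1 .
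\end{aligned}$$
The windows of different switches are disjoint. Outside them the norm is nonincreasing and contracts by $\varrho$ in each time $\tau/2$. Incomplete windows at the two ends of a time interval cost a bounded factor. This proves uniform exponential stability. ∎

### E. Proof of Theorem 3(ii) and Theorem 2(iii)

We construct a system (7) with $A=\epsilon I$, where $\epsilon$ is below a small absolute constant. Each particle is either *released* ($G_i=\epsilon$) or *braked* ($G_i=1/\epsilon$). Particles are braked unless stated otherwise. A *schedule* is a finite timed sequence of such settings.

We take $d=0$ and give states $\zeta=(\xi,\omega)$ the norm $\|\zeta\|^2=|\xi|^2+\omega^\top M\omega$. At constant inertia, every schedule acts as a contraction.

*1) Ideal motions.* In an ideal motion $\tilde\zeta$, released particles are undamped and braked particles are at rest. Its norm is constant. Define its cost by
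$$\mathcal C=\int\big(|\tilde\omega|^2+|N^\top\tilde\xi|^2\big)\,dt .$$

**Lemma 4 (Comparison).** At constant inertia, let the true and ideal motions start from the same state. Then, at the end,
$$\langle\zeta,\tilde\zeta\rangle\ge\|\tilde\zeta\|^2-\epsilon\mathcal C,\qquad \|\zeta-\tilde\zeta\|^2\le2\epsilon\mathcal C.$$

*Proof.* Normalize $\|\tilde\zeta\|=1$. By Young's inequality,
$$\begin{aligned}
\frac d{dt}\langle\zeta,\tilde\zeta\rangle&=\sum_{\rm braked}\omega_i(N^\top\tilde\xi)_i-\epsilon\sum_{\rm released}\omega_i\tilde\omega_i\\
&\ge-\tfrac12\omega^\top G\omega-\tfrac\epsilon2\big(|\tilde\omega|^2+|N^\top\tilde\xi|^2\big).
\end{aligned}$$
Also $-\frac12\omega^\top G\omega=\frac14\frac d{dt}\|\zeta\|^2$. The final inner product $x$ satisfies $|x|\le\|\zeta\|\le1$, so integration gives
$$\tfrac\epsilon2\mathcal C\ge\tfrac34-x+\tfrac14x^2\ge\tfrac12(1-x).$$
Both claims follow. ∎

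*2) The ladder.* Let $l=\lceil\log_2\mu\rceil$ and $J\ge l$. The space of $\xi$ has orthonormal basis $e_0,\dots,e_J,o_1,\dots,o_J$. A particle is specified by its mass and its column of $N$.

For $1\le j\le J$, put $a_j^2=\tan(2^{-j-2}\pi)$. Stage $j$ has three unit masses, with columns
$$a_je_{j-1}+o_j,\qquad a_j(e_{j-1}+e_j)+(1-a_j^2)o_j,\qquad a_je_j+o_j .$$
Fix a small absolute constant $\vartheta$ and let $b=\vartheta2^{-l/2}$. Add a *pump* with column $e_0+be_l$ and mass $1$ or $\mu$, depending on the inertia mode. Add a *clutch* with column $-e_0$ and mass $\vartheta^2$.

Finally, for each of these particles, add all those obtained by changing signs of the coordinates of its column, with the same mass. Then $NN^\top$ is diagonal, and
$$\|N\|=O(1),\qquad |N^\top e_j|^2=O(2^{-j}). \tag{11}$$

*3) Transfers.* Ideally, releasing a unit mass with column $c$ for time $\pi/|c|$ reflects $\xi$ in $c^\perp$ and returns the particle to rest. Let $R_1,R_2,R_3$ be the three reflections of stage $j$, and write $a=a_j$. In the basis $(e_{j-1},e_j,o_j)$, direct computation gives
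$$R_2R_1o_j=\frac{(0,\,2a,\,1-a^2)}{1+a^2}=-R_3o_j,\qquad e_{j-1}^\top R_3R_2R_1e_{j-1}=\frac{1-a^4}{1+a^4}.$$
Thus $R_3R_2R_1$ reverses $o_j$. Since its determinant is $-1$, it rotates the plane of $e_{j-1}$ and $e_j$, by the angle $\pm2\arctan a^2=\pm2^{-j-1}\pi$. After $2^j$ rounds, $e_{j-1}$ and $e_j$ are exchanged up to sign.

Start from either of these two vectors. Each round lasts at most $3\pi$ and begins with $\tilde\xi$ in their plane. By (11), $\tilde\xi$ moves by $O(2^{-j/2})$ during the round, and the cost integrand is $O(2^{-j})$. The whole transfer therefore costs $O(1)$. Holding $e_j$ for time $2^j$ with all particles braked also costs $O(1)$.

*4) Pumping.* Start at $e_0$ and release the light pump for a quarter period. Ideally it reaches a velocity $V$ with $|V|=(1+b^2)^{-1/2}$ and leaves $|\xi|\le\vartheta$. The cost is $O(1)$.

Now raise the inertia, which multiplies norms by at most $\sqrt\mu$. Release the pump and the clutch for time $\pi/(2\Omega)$, where $\Omega=b/\sqrt\mu$. Compare the ideal motion with
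$$\omega_{\rm pump}=\omega_{\rm clutch}=V\cos\Omega t,\qquad \xi=V\sqrt\mu\,\sin(\Omega t)\,e_l .$$
This curve satisfies every ideal equation except that of the clutch. The norm of that residual integrates to at most $\vartheta$, and the initial discrepancy is at most $2\vartheta$. The ideal motion therefore stays within $3\vartheta$ of the curve.

By (11), its cost integrand is $O(1)$, and the duration is $O(\mu/\vartheta)$. By Lemma 4, the true motion from $e_0$ ends within $\sqrt\mu\cdot O(\vartheta+\sqrt{\epsilon/\vartheta})$ of $\pm\sqrt\mu\,e_l$.

*5) Moves.* A *move* from level $i$ to level $j$ is one of the following operations, followed by a hold of length $2^j$:

- a transfer between adjacent levels;
- the pumping operation, from $0$ to $l$;
- lowering the inertia, from $J$ to $J$.

We use the heavy mode only at levels $j\ge l$. Let $\Phi$ be the transition matrix of a move, divided by $\sqrt\mu$ in the case of pumping. It is a contraction between the initial and final norms, and
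$$|\langle\Phi e_i,e_j\rangle|\ge1-\Delta .$$
For pumping we can take $\Delta=1/10$, by choosing first $\vartheta$ and then $\epsilon$ small. For the other moves, Lemma 4 gives $\Delta=O(\epsilon)$.

During the hold, all gains equal $1/\epsilon$ and all masses are at most $2^j$. Apply Lemma 1(b) with spread $1$ and time constant $\epsilon2^j$. It shows that the velocity part of $\Phi\zeta$ has norm at most $\eta\|\zeta\|$ for every $\zeta$, where $\eta=\sqrt{1040\,\epsilon}$.

*6) Removing stray components.* A sign vector $\varsigma$ acts on states by changing signs in $\xi$ and permuting the particles accordingly. This action $U_\varsigma$ is orthogonal. It conjugates each schedule into another schedule with the same inertia signal.

Let $\varsigma_j$ be the sign applied to $e_j$, and let $\Pi_j$ be the average of $\varsigma_jU_\varsigma$ over all $\varsigma$. This is an orthogonal projection. Its range consists of vectors $xe_j+w$, where $w$ is a pure velocity. For $\zeta\in\operatorname{range}\Pi_i$,
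$$\Pi_j\Phi\zeta=\operatorname{avg}_\varsigma\ \varsigma_i\varsigma_j\,U_\varsigma\Phi U_\varsigma^{-1}\zeta. \tag{12}$$
A move followed by projection is thus a signed average of actual schedules.

Call $\zeta=xe_i+w\in\operatorname{range}\Pi_i$ *aligned* if $\|w\|\le4\eta|x|$. For such a state, write $\Pi_j\Phi\zeta=x'e_j+w'$. Since $\Phi$ is a contraction, $\Phi^*e_j$ lies within $\sqrt{2\Delta}$ of $\pm e_i$. Hence
$$|x'|\ge\big(1-\Delta-4\eta\sqrt{2\Delta}\big)|x|,\qquad \|w'\|\le2\eta|x|\le4\eta|x'|.$$
So alignment is preserved. Restoring the factor $\sqrt\mu$, pumping multiplies $|x|$ by at least $0.85\sqrt\mu\ge\mu^{1/4}$. Every other move multiplies it by at least $1-O(\epsilon)$.

*7) Proof of Theorem 3(ii).* Start at level $J$ in the light mode. Descend to level $0$, pump, ascend from $l$ to $J$, and lower the inertia. This cycle multiplies $|x|$ by at least
$$\mu^{1/4}(1-O(\epsilon))^{2J+1}.$$
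Take $J=\lfloor\kappa\sqrt\Lambda\ln\mu\rfloor$ with a small absolute $\kappa$. If $\Lambda\ge\Lambda_0$, then $J\ge l$ and this factor exceeds one.

By (12), some signed average $\bar\Phi$ of transition matrices of cycles has spectral radius greater than one. The traces of its powers are therefore unbounded. Each power is a signed average of transition matrices of concatenated cycles. One such matrix must have a trace whose modulus exceeds the dimension, and hence an eigenvalue of modulus greater than one. Repeat its schedule periodically.

Consecutive inertia switches are separated by a hold at level $J$. We may take $T=\mu/\epsilon$, so after increasing $\Lambda_0$ the dwell time is at least
$$2^J=T\,\frac{2^J}{\mu\sqrt\Lambda}\ge T\mu^{\kappa_2\sqrt\Lambda}.$$
Rescaling time gives any prescribed $T$, and Lemma 3(b) gives the grid. The period map of (1) is smooth, and its derivative at equilibrium is the period map of (2). The equilibrium of (1) is therefore unstable as well. ∎

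*8) Proof of Theorem 2(iii).* Use the ladder for $\mu=2$ and never raise the inertia, so that $T=1/\epsilon$. Descend from $e_J$ to level $0$, then release the pump for a quarter period. This takes time $O(2^J)$.

By steps 4 and 6, a signed average of the possible final states has a velocity part of norm at least $\frac12(1-O(\epsilon))^J$. One of the actual schedules must do at least as well.

The unforced motion from $e_J$ has the same velocities as the response from rest to the step $d=-N^\top e_J$. By (11), $T\,d^\top A^{-1}d=O(\epsilon^{-2}2^{-J})$. The ratio in Definition 2 is therefore at least a constant times $\epsilon^2\,2^{(1-\kappa_1\epsilon)J}$. Choose the largest $J$ whose schedule fits within time $t$, and apply Lemma 3(a). ∎
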